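\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Collisions and Silence Can Lower the Critical Access Probability for Remote State Estimation in Cognitive Radio Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that act as secondary users (SUs) deliver no data while the primary users (PUs) are active, and below a critical access probability the remote Kalman filter diverges. We show that event-based scheduling can cross this barrier, and we determine by how much. We consider a detectable linear Gaussian plant with positive definite process noise, SUs that send raw measurements on separate channels with finite-state Markov PUs, and an estimator that detects collisions without error and has reliable feedback. Suppose that each SU may collide with a given positive probability per busy slot, and that its trigger sees only the current measurement, its channel and the feedback. We give a necessary and sufficient condition for a bounded mean error covariance. For one SU with Bernoulli access probability $\lambda$, collision limit $\xi\le1/2$ and a nondegenerate plant matrix $A$, the condition is that the topological entropy of $\sqrt{1-\lambda}\,A$ be less than the binary entropy of $\xi$. When only the average collision rate is limited, we find the exact exponent with which the optimal error grows as that rate vanishes. Finally, for one SU with Bernoulli access and no collisions, we obtain the exact condition for triggers with memory. On some degenerate plants, withholding measurements gives a bounded error although transmitting in every idle slot does not.
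\end{abstract}

\begin{IEEEkeywords}
Event-based schedule; Cognitive radio sensor network; Critical access probability; Data-rate theorem.
\end{IEEEkeywords}

\section{Introduction}
In a cognitive radio sensor network (CRSN), sensors borrow licensed channels as secondary users (SUs) and must give way to the primary users (PUs). A PU is commonly protected by a limit on the probability that an SU transmits on top of it~\cite{chen}. When the sensors monitor an unstable plant, the first design question is whether the estimation error can be kept bounded at all.

Event-based schedules make the absence of a packet informative~\cite{wu,han}. Huang et al.~\cite{huang} brought this idea to the CRSN. They noted that the estimator can tell an empty slot from a slot used by the PU, and they exploited this hidden information to design stochastic triggers for a sensor that sends raw measurements. Their analysis assumes that the access probability satisfies
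\begin{equation}\label{classical}
\lambda>1-1/\rho(A)^2 .
\end{equation}
In their model a busy slot carries no information, and transmitting in every idle slot gives the smallest error. They leave open the cases of several SUs without a base station and of multi-state Markov channels.

Condition \eqref{classical} comes from Kalman filtering with intermittent observations~\cite{sinopoli}. It is not sufficient for some degenerate plants~\cite{mo}. Park and Sahai~\cite{park} found the critical value for Bernoulli losses, and Marelli et al.~\cite{marelli} treated more general random measurement equations. Gupta et al.~\cite{gupta} and Sui et al.~\cite{sui} obtained conditions for several sensors that encode their data. In all these works a lost packet says nothing about the plant.

Data-rate theorems~\cite{nair,tatikonda,kostina} describe the opposite situation, in which a few bits always get through. Minero et al.~\cite{minero} allowed random rates, with an exact condition for scalar plants. Pearson et al.~\cite{pearson} charged for every symbol except silence. Several sensors with constant rates were treated by Matveev and Savkin~\cite{matveev} and, with unbounded noise and an assumption on the Jordan structure, by Johnston and Y\"uksel~\cite{johnston}. These results use encoders that observe or reconstruct the state and code it over time, which a primitive sensor cannot do.

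In this paper we use a further piece of hidden information. An estimator that recognizes the packet of a PU also notices when a collision destroys it. The decision of the SU is then visible in busy slots too, even though its payload is lost. Vasconcelos and Martins~\cite{vasconcelos} used the collision symbol in this way in a one-shot problem. We determine its effect on stability.

The main difficulty is that a primitive sensor can answer only one question about its current measurement, and is rarely allowed to answer yes. It cannot spread a codeword over several slots or see the other sensors. Moreover, a decoding failure of exponentially small probability may already make the mean error infinite. Our results hold for detectable plants with $Q>0$, under the channel and feedback assumptions of Section~\ref{s2}. They are as follows.
\begin{enumerate}
\item \textbf{Exact Stability Region.} For any number of primitive SUs, Markov PUs and positive per-slot collision limits, we give a necessary and sufficient condition for stability (\textbf{Theorem~\ref{t1}}). Repeated eigenvalues, Jordan blocks and degenerate plants are allowed. For nondegenerate plants, memory and coding at the sensors do not enlarge the region. The key step is a set of memoryless triggers that attain the entropy bounds in the worst case (\textbf{Lemma~\ref{lquery}}).
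\item \textbf{Error versus Interference.} For primitive SUs under an average collision limit, the stability region is the same for every positive limit. We find the exact exponent of the optimal error as the limit vanishes (\textbf{Theorem~\ref{t2}}).
\item \textbf{Withholding versus Sending.} On the collision-free Bernoulli channel of~\cite{huang}, we give the exact condition for one SU whose trigger has memory and whose packets are raw (\textbf{Theorem~\ref{t3}}). For degenerate plants it can be strictly weaker than the condition for the Kalman filter.
\end{enumerate}
The proofs borrow random binning from~\cite{slepian}, enumerative coding from~\cite{cover}, list decoding from~\cite{elias}, and zooming with a magnitude test from~\cite{nair,kostina}. They also use Szemer\'edi's theorem~\cite{szemeredi}.

Section~\ref{s2} sets up the model. Sections~\ref{s3}, \ref{s4} and~\ref{s5} treat per-slot protection, average protection and the collision-free case. Section~\ref{s6} gives examples and Section~\ref{s7} concludes. All proofs are in the Appendix.

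\textit{Notations:} Logarithms are natural and norms are Euclidean. For a linear map $X$, $\rho(X)$ is its spectral radius and $X|_U$ is its restriction to an invariant subspace $U$. Its topological entropy is $\Hc(X)=\sum_\mu\max\{0,\log|\mu|\}$, summed over the eigenvalues with multiplicity. We put $h(\xi)=-\xi\log\xi-(1-\xi)\log(1-\xi)$ for $\xi\le1/2$ and $h(\xi)=\log2$ for $\xi>1/2$. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Formulation}\label{s2}
\subsection{System Structure}
A plant is observed by $M$ SUs:
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},
\end{equation}
where $x_k\in\mathbb{R}^n$ and $1\le i\le M$. The initial state and the i.i.d.\ sequences $w_k$ and $(v_{1,k},\dots,v_{M,k})$ are independent, zero-mean and Gaussian. Throughout, $w_k$ has covariance $Q>0$, and the plant is detectable from all outputs together.

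SU $i$ shares channel $i$ with a PU. We write $\eta_{i,k}=1$ if the channel is idle and $\eta_{i,k}=0$ if it is busy. Each $\eta_{i,k}$ is a fixed function of the state $s_k$ of a stationary, irreducible and aperiodic finite Markov chain that is independent of the plant. Each channel is idle with positive probability. The channels may be correlated. We denote the whole channel path by $\mathbf{s}$.

Let $\varepsilon_{i,k}=1$ if SU $i$ transmits $y_{i,k}$, and $\varepsilon_{i,k}=0$ otherwise. A slot is empty, holds an SU packet, holds a PU packet, or holds a collision. The estimator of~\cite{huang} distinguishes the first three outcomes, and we assume that it also recognizes the fourth. Its information is
\begin{equation*}
\mathcal{I}_k=\{\zeta\}\cup\{\eta_{i,j},\,\varepsilon_{i,j},\,\eta_{i,j}\varepsilon_{i,j}y_{i,j}: i\le M,\ j\le k\},
\end{equation*}
where $\zeta$ is a random seed independent of the plant and the channels. Put $e_k^-=x_k-\E[x_k|\mathcal{I}_{k-1}]$. A scheduler is \emph{stable} if $\sup_k\E\|e_k^-\|^2<\infty$, that is, if the mean error covariance is bounded.

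As in the closed-loop schemes of~\cite{han,huang}, feedback reaches the sensors reliably before every slot. We consider two classes of schedulers.
\begin{enumerate}
\item Closed-loop scheduler: $\varepsilon_{i,k}=1$ if and only if $y_{i,k}$ lies in a set determined by $\mathcal{I}_{k-1}$ and $\eta_{i,k}$. This is our model of a primitive sensor.
\item Scheduler with memory: the set may also depend on $y_{i,0},\dots,y_{i,k-1}$.
\end{enumerate}
\begin{remark}
The stochastic triggers of~\cite{han,huang} are closed-loop schedulers once their random numbers are included in $\zeta$. This can only help the estimator, so our lower bounds cover them.
\end{remark}

\subsection{Problems of Interest}
The communication rate and the average collision rate are
\begin{align*}
\gamma&=\limsup_{K\to\infty}\frac1K\sum_{k<K}\sum_i\E[\varepsilon_{i,k}],\\
\gamma_{\rm c}&=\limsup_{K\to\infty}\frac1K\sum_{k<K}\sum_i\E[(1-\eta_{i,k})\varepsilon_{i,k}].
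\end{align*}
We study three levels of protection for the PUs.
\begin{problem}\label{p1}
Given $\xi_1,\dots,\xi_M\in(0,1]$, decide whether there is a stable closed-loop scheduler such that, for all $i$ and $k$,
\begin{equation}\label{protect}
\Pr(\varepsilon_{i,k}=1\,|\,\mathbf{s})\le\xi_i\quad\text{whenever }\eta_{i,k}=0 .
\end{equation}
\end{problem}
Because of the conditioning on $\mathbf{s}$, this guarantee holds however long a PU stays active.
\begin{problem}\label{p2}
Given $\chi>0$, estimate $J(\chi)$, the infimum of $\sup_k\E\|e_k^-\|^2$ over closed-loop schedulers with $\gamma_{\rm c}\le\chi$.
\end{problem}
\begin{problem}\label{p3}
For one SU with Bernoulli access, decide whether there is a stable scheduler with memory that never collides.
\end{problem}

\section{Per-Slot Protection Scenario}\label{s3}
\subsection{The Stability Region}
Let $E$ be the real invariant subspace of $A$ that belongs to the eigenvalues of modulus at least one. Let $p$ be the least positive integer such that no ratio of two distinct eigenvalues of $F=A^p|_E$ is a root of unity. It exists, since any common multiple of the orders of the roots of unity among the eigenvalue ratios of $A|_E$ has this property. We call the plant \emph{nondegenerate} if $p=1$, which is the generic case.

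We group the slots into \emph{periods} of length $p$. A \emph{link} is a pair $\alpha=(i,j)$ with $0\le j<p$. It consists of the slots $tp+j$ of SU $i$, and we put $\xi_\alpha=\xi_i$ and $C_\alpha=C_iA^j|_E$. For a nondegenerate plant the links are just the SUs. Let $K_\alpha$ be the unobservable subspace of $(F,C_\alpha)$. For a set $S$ of links define
\begin{align*}
U_S&=E\cap\bigcap_{\alpha\notin S}K_\alpha,\\
r_S&=\lim_{t\to\infty}\Pr(\text{all links of $S$ are busy for $t$ periods})^{1/t}.
\end{align*}
Thus $U_S$ is the part of the plant that is hidden during an outage of $S$. Detectability means $U_\emptyset=\{0\}$.

The channel states in successive periods form an irreducible Markov chain. The number $r_S$ is the spectral radius of its transition matrix restricted to the states in which all links of $S$ are busy. Hence $r_S<1$ for $S\neq\emptyset$, and the probability in the definition is at least $cr_S^t$.

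\begin{theorem}\label{t1}
Let all $\xi_i>0$. A stable closed-loop scheduler satisfying \eqref{protect} exists if and only if
\begin{equation}\label{main}
\Hc\big(\sqrt{r_S}\,F|_{U_S}\big)<\sum_{\alpha\in S}h(\xi_\alpha)\quad\text{for all }S\neq\emptyset .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item Under \eqref{main}, the scheduler can be chosen so that $\gamma$ is arbitrarily small and, on every sample path and time interval, SU $i$ has at most $\xi_i\cdot(\text{number of its busy slots})+c$ collisions.
\item If $p=1$, then \eqref{main} is necessary even for schedulers with memory whose packets carry arbitrary functions of the sensor's own measurements and the feedback.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{at1}.
\end{proof}

\begin{remark}
For $M=p=1$ and Bernoulli access, \eqref{main} reads
\begin{equation}\label{single}
\Hc\big(\sqrt{1-\lambda}\,A\big)<h(\xi).
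\end{equation}
As $\xi\to0$ its boundary tends to that of \eqref{classical}. As $\lambda\to0$ it tends to the data-rate bound for a binary channel with one costly symbol~\cite{nair,pearson}. For a scalar plant and $\xi=1/2$, it agrees with the condition of~\cite{minero} for an encoder whose rate is either one bit or infinite. For several SUs and $p=1$, the limit $\xi_i\to0$ gives the spectral-radius conditions of the kind found in~\cite{gupta}.
\end{remark}

\subsection{Performance Analysis}
All our converse results come from one bound. Fix $k>t\ge1$, and let $O_t$ be the event that all links of $S$ are busy in periods $k-t,\dots,k-1$.

\begin{lemma}\label{llow}
Let $W\subseteq U_S$ be $F$-invariant of dimension $d\ge1$, and let $D=|\det F|_W|$. For every scheduler with memory, on $O_t$,
\begin{equation}\label{low}
\E\big[\|e_{kp}^-\|^2\,\big|\,\mathbf{s}\big]\ge c\,\big(D^te^{-H_t}\big)^{2/d},
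\end{equation}
where $c$ depends only on $Q$, and $H_t$ is the entropy of the decisions in those $t$ periods for the given path $\mathbf{s}$. For a closed-loop scheduler, only the decisions on links of $S$ need to be counted in $H_t$. The same is true when $p=1$ for the schedulers in statement 2) of Theorem~\ref{t1}.
\end{lemma}
\begin{proof}
See Appendix~\ref{alow}.
\end{proof}

For the constructions we may assume $E\ne\{0\}$. Let $z_t$ be the component of $x_{tp}$ in $E$ along the stable subspace, and let $y_{\alpha,t}$ be the measurement of link $\alpha$ in period $t$. Then
\begin{equation}\label{reduced}
z_{t+1}=Fz_t+\text{noise},\qquad y_{\alpha,t}=C_\alpha z_t+\text{noise}.
\end{equation}
The noise terms absorb the stable modes. They are zero-mean Gaussian with bounded covariances and are independent of $(\mathbf{s},\zeta)$. We do not need them to be independent of one another. For stability it suffices to predict $z_t$ with bounded mean square error at regularly spaced times.

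\begin{lemma}\label{lsparse}
\leavevmode
\begin{enumerate}
\item Let $\delta>0$ and let $N$ be large enough. Then every $T\subseteq\{0,\dots,N-1\}$ with $|T|\ge\delta N$ satisfies $\bigcap_{t\in T}\ker C_\alpha F^t=K_\alpha$.
\item Let $S\ne\emptyset$ and $\bar r>r_S$. Let $\delta$ be small enough and $N$ large enough. Given any earlier channel states, the probability that every link of $S$ is idle fewer than $\delta N$ times in the next $N$ periods is at most $\bar r^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{asparse}.
\end{proof}

During an outage of $S$ we let the error grow, but at a rate $a$ below $r_S^{-1/2}$. This is the task of a \emph{query strategy}. In each period $t<N$ and for each $\alpha\in S$, such a strategy chooses a set from its own randomness and the answers of earlier periods. It is then told whether a vector $o_{\alpha,t}$ lies in that set. At the end it outputs a vector $\hat u\in U_S$.

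\begin{lemma}\label{lquery}
Let $U_S\neq\{0\}$ and $a>0$, and suppose that $B=a^{-1}F|_{U_S}$ has no eigenvalue of modulus one. Let $0<\xi'_\alpha<1/2$ satisfy
\begin{equation}\label{qcond}
\Hc(B|_{U_{S'}})<\sum_{\alpha\in S'}h(\xi'_\alpha)\quad\text{for all }\emptyset\ne S'\subseteq S .
\end{equation}
For every $\theta>0$ there is $\varrho>0$ such that, for all large $N$, some query strategy has the following properties.
\begin{enumerate}
\item In every realization, $\|\hat u\|\le\|B^N\|$. If $u\in U_S$, $\|u\|\le1$ and $\|o_{\alpha,t}-C_\alpha B^tu\|\le\varrho$ for all $\alpha,t$, then in every realization $\|B^Nu-\hat u\|\le e^{\theta N}$.
\item For any fixed array $(o_{\alpha,t})$, link $\alpha$ answers yes at most $(\xi'_\alpha+\theta)N$ times. Each of its answers outside the last $\theta N$ periods is yes with probability at most $\xi'_\alpha+\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
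See Appendix~\ref{aquery}.
\end{proof}

Gaussian noise occasionally exceeds any tolerance. We handle this by keeping a scale $L_b$ next to the error $e_b$.

\begin{lemma}\label{lzoom}
Let $L_b,\nu_b\ge1$, $G_b\ge0$ and $\Lambda\ge4$. Suppose that each step $b$ is either \emph{regular}, meaning
\begin{gather*}
L_{b+1}=\max\{1,2G_bL_b\},\\
\|e_{b+1}\|\le G_b\max\{\|e_b\|,L_b\}+c_0\nu_b,
\end{gather*}
or an \emph{alarm}, meaning $L_{b+1}=\Lambda L_b$ and
\begin{equation*}
\|e_{b+1}\|\le\tfrac{\Lambda}{4}\|e_b\|+c_0\nu_b,\qquad\|e_b\|\ge3L_b-c_0\nu_b .
\end{equation*}
Choose $q$ with $2^q\ge4\Lambda^2$ and put $V_b=L_b^{2-q}\max\{\|e_b\|,L_b\}^q$. Then $\|e_b\|^2\le V_b$ and
\begin{equation}\label{drift}
V_{b+1}\le\varphi_bV_b+c\nu_b^q ,
\end{equation}
where $\varphi_b=4G_b^2$ at a regular step and $\varphi_b=1/4$ at an alarm.
\end{lemma}
\begin{proof}
See Appendix~\ref{azoom}.
\end{proof}

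\subsection{Design of the Scheduler}\label{design}
Assume \eqref{main}, and consider the sets $S$ with $U_S\ne\{0\}$. Since $r_S\le r_{S'}$ for $S'\subseteq S$, continuity gives numbers $0<\xi'_\alpha<\min\{\xi_\alpha,1/2\}$ and $1<a_S<r_S^{-1/2}$ that satisfy the hypotheses of Lemma~\ref{lquery}. We can take $a_S$ arbitrarily close to $r_S^{-1/2}$, or arbitrarily large if $r_S=0$. Choose $\bar r_S>r_S$, then $\theta>0$, and then $\delta>0$, such that
\begin{equation}\label{param}
a_S^2e^{4\theta}\bar r_S<1,\qquad\xi'_\alpha+3\theta\le(1-\delta)\xi_\alpha ,
\end{equation}
and such that Lemma~\ref{lsparse} applies to every $\bar r_S$. Finally take $N$ large. Put $G_S=(a_Se^{2\theta})^N$ and $\Lambda=4\|F^N\|$. If $U_S=\{0\}$, put $G_S=0$.

Let $g=\max_{\alpha,\,t<n}\|C_\alpha F^t\|$. The links of $S$ together observe $U_S$. Hence there is $c_1$, independent of $N$, such that for $u\in U_S$,
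\begin{equation}\label{obs}
\max_{\alpha\in S,\,t<n}\|C_\alpha F^tu\|\le4g\ \Longrightarrow\ \|F^nu\|\le c_1 .
\end{equation}

Time is cut into \emph{frames} of $N$ periods. Frame $0$ starts at a period drawn uniformly from $\{0,\dots,N-1\}$ with the seed. In every frame, each link transmits in its first $\lceil\delta N\rceil$ idle slots. In any other slot, it transmits if and only if it has been asked a question whose answer is yes. The estimator thus learns every answer, either from the payload or from the decision.

For $b\ge1$, let $S_b$ be the set of links that were idle fewer than $\delta N$ times in frame $b-1$. The estimator keeps a scale $L_b$ and an estimate $\hat z_b$ of the state at the start of frame $b$. It starts from $L_1=1$ and $\hat z_1=0$, and it asks nothing in frame $0$. In frame $b\ge1$, with $S=S_b$, it proceeds as follows.
\begin{enumerate}
\item \emph{Correction.} By Lemma~\ref{lsparse}, the payloads of frame $b-1$ on the links outside $S$ determine the state modulo $U_S$, up to noise. Replace the component of $\hat z_b$ orthogonal to $U_S$ by its least-squares estimate, and call the result $\bar z$. The \emph{innovations} are $y_{\alpha,t}-C_\alpha F^t\bar z$, with $t$ counted from the start of the frame.
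\item \emph{Reset.} If $U_S=\{0\}$, ask nothing, and set $\hat z_{b+1}=F^N\bar z$ and $L_{b+1}=1$.
\item \emph{Test.} Otherwise, in the first $n$ periods, ask each link of $S$ whether its innovation has norm above $3gL_b$. If some answer is yes, ask nothing more, and set $\hat z_{b+1}=F^N\bar z$ and $L_{b+1}=\Lambda L_b$.
\item \emph{Refinement.} If all those answers are no, run the strategy of Lemma~\ref{lquery} for $N-n$ periods with fresh randomness. Take as $o_{\alpha,t}$ the innovation of period $n+t$ divided by $c_1L_ba_S^t$. Set $\hat z_{b+1}=F^N\bar z+c_1L_ba_S^{N-n}\hat u$ and $L_{b+1}=2G_SL_b$.
\end{enumerate}
Every question concerns only a current measurement, so this is a closed-loop scheduler.

\begin{remark}
The construction establishes feasibility and is not meant to be efficient. The frames are very long, the trigger sets are not convex, and the error bound deteriorates near the boundary of \eqref{main}.
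\end{remark}

\section{Average Protection Scenario}\label{s4}
Instability is caused by long outages, and these are rare. Under an average limit, the SUs can therefore save their collisions for those outages. Define
\begin{equation}
\kappa=\max\left\{0,\ \max_S\frac{\log\big(r_S\,\rho(F|_{U_S})^2\big)}{\log(1/r_S)}\right\},
\end{equation}
where $S$ ranges over the sets with $U_S\neq\{0\}$ and $r_S>0$. If there is no such set, then $\kappa=0$.

\begin{theorem}\label{t2}
For each $\chi>0$, the value $J(\chi)$ of Problem~\ref{p2} is finite if and only if
\begin{equation}\label{avg}
\Hc\big(\sqrt{r_S}\,F|_{U_S}\big)<|S|\log2\quad\text{for all }S\ne\emptyset .
\end{equation}
In that case $J(\chi)=\chi^{-\kappa+o(1)}$ as $\chi\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{at2}.
\end{proof}

\begin{remark}
The stability region is discontinuous at zero interference. For a scalar plant with one SU and Bernoulli access, $(1-\lambda)A^2<1$ is necessary without collisions. With any positive average collision rate, $(1-\lambda)A^2<4$ suffices.
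\end{remark}

\section{Collision-Free Scenario}\label{s5}
We now return to the channel of~\cite{huang}, in which the SU never transmits in a busy slot. No closed-loop scheduler can then improve on transmitting in every idle slot, since the estimator could simulate it from those packets. A trigger with memory is different. A raw packet may be blind to the mode that is currently uncertain, whereas the choice between that packet and silence can still describe the mode.

\begin{theorem}\label{t3}
Let $M=1$ and let the access process be i.i.d.\ Bernoulli with $0<\lambda<1$. A stable collision-free scheduler with memory exists if and only if
\begin{equation}\label{mem}
|\det F|_W|^{2/d}(1-\lambda)^{|S|}\big(1-\lambda+\lambda4^{-1/d}\big)^{p-|S|}<1
\end{equation}
for every $S\neq\emptyset$ and every $F$-invariant $W\subseteq U_S$ of dimension $d\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{at3}.
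\end{proof}

\begin{remark}
By Lemma~\ref{llow} with $H_t=0$, transmitting in every idle slot requires the same inequalities without the last factor; see also~\cite{park}. That factor measures the value of silence. It equals one when $p=1$, and \eqref{mem} then reduces to \eqref{classical}.
\end{remark}

\section{Examples}\label{s6}
\subsection{A Scalar Plant}
Let $A=2$, with one SU and Bernoulli access. The Kalman filter needs $\lambda>0.75$. By \eqref{single}, a collision limit $\xi=0.05$ lowers the critical value to $1-e^{2h(0.05)}/4\approx0.628$. With $\xi=1/2$, or with any positive average limit, every $\lambda>0$ suffices. For $\lambda=1/2$, Theorem~\ref{t2} gives $J(\chi)=\chi^{-1+o(1)}$.

\subsection{Several SUs without a Base Station}
Let $A=aI_2$ with $a>1$. Three SUs measure the first coordinate, the second coordinate and their sum. Their channels are independent and Bernoulli, with common $\lambda$ and $\xi$. Put $\omega=e^{h(\xi)}/\sqrt{1-\lambda}>1$. In \eqref{main}, single SUs impose no condition, pairs require $a<\omega^2$, and the triple requires $a<\omega^{3/2}$. The last inequality is therefore the exact condition.

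\subsection{A Degenerate Plant}
Let $A={\rm diag}(\sqrt2,-\sqrt2)$ and $C_1=[\,1\ \ 1\,]$, so that $p=2$. Transmitting in every idle slot requires $4(1-\lambda)<1$, that is, $\lambda>0.75$. Condition \eqref{mem} reduces to $4(1-\lambda)(1-3\lambda/4)<1$, that is,
\begin{equation*}
\lambda>(7-\sqrt{13})/6\approx0.566 .
\end{equation*}
Between these values, the error diverges if every idle slot is used, and it stays bounded if suitable packets are withheld.

\section{Conclusion}\label{s7}
We determined when primitive SUs can keep the estimation error bounded under a positive collision limit, and how fast the error must grow as the average interference vanishes. For one SU with Bernoulli access, we also determined what a trigger with memory gains without any collision. The constructions assume reliable feedback and error-free recognition of the slot outcomes. Noisy collision detection and efficient triggers near the boundary remain open.

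\appendix
\subsection{Proof of Lemma \ref{llow}}\label{alow}
Let $Q\ge\sigma^2I$ with $\sigma>0$. Write $w_{(k-t)p-1}=u+w'$, where $u$ is Gaussian on $W$ with covariance $\sigma^2I$ and is independent of $w'$. Fix a path $\mathbf{s}\in O_t$. Reveal to the estimator the collection $\mathcal{G}$ of $\zeta$, $x_0$, $w'$ and all the other noise variables. It is independent of $u$, and $x_{kp}-F^tu$ is a function of $\mathcal{G}$.

In the last $t$ periods, the links of $S$ deliver no payload, and the measurements on the other links do not depend on $u$. So $\mathcal{I}_{kp-1}$ is a function of $\mathcal{G}$ and the decisions in these periods. For a closed-loop scheduler, a decision on a link outside $S$ is a function of $\mathcal{G}$ and the earlier information. By induction over the slots, the decisions on $S$ then suffice. If $p=1$, the entire measurement history of an SU outside $S$ is a function of $\mathcal{G}$. The same induction then covers memory and coded payloads.

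Given $\mathcal{G}$ and the counted decisions, the differential entropy of $F^tu$ on $W$ is at least $\frac d2\log(2\pi e\sigma^2)+t\log D-H_t$. The Gaussian law maximizes entropy for a given second moment. Hence the mean square error is at least $d\sigma^2(D^te^{-H_t})^{2/d}$. \qed

\subsection{Proof of Lemma \ref{lsparse}}\label{asparse}
1) Szemer\'edi's theorem~\cite{szemeredi} states that, for fixed $\delta$ and $n$ and all large $N$, every such $T$ contains a progression $t_0+jq$, $0\le j<n$, with $q\ge1$. The distinct eigenvalues of $F$ are nonzero and have distinct $q$th powers. So $F$ is a holomorphic function of $F^q$, and therefore $F$ and $F^{-1}$ are polynomials in $F^q$. Suppose that $C_\alpha F^{t_0+jq}u=0$ for $j<n$. By the Cayley--Hamilton theorem this holds for all $j\ge0$, and thus $C_\alpha F^tu=0$ for all $t\ge0$. The reverse inclusion is immediate.

2) Fix $r'$ with $r_S<r'<\min\{\bar r,1\}$. There is $c\ge1$ such that, given any earlier states, $t$ consecutive periods are busy on all of $S$ with probability at most $c(r')^t$. The event in question has at most $j=\lfloor|S|\delta N\rfloor$ exceptional periods. Its probability is thus at most $\binom Njc^{j+1}(r')^{N-j}$. This is at most $\bar r^N$ for small $\delta$ and large $N$. \qed

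\subsection{Proof of Lemma \ref{lquery}}\label{aquery}
We work inside $U_S$ and write $K_\alpha$ for $K_\alpha\cap U_S$. In this proof, constants do not depend on $N$.

\textit{Step 1: Parameters.} Choose $\ell$ large, $\omega_\alpha=\lfloor\xi'_\alpha\ell\rfloor$ and $\beta>0$ small, such that the numbers
\begin{equation*}
h_\alpha=(1-\beta)\Big[\frac1\ell\log\binom{\ell}{\omega_\alpha}-\log(1+\beta)\Big]
\end{equation*}
are positive and satisfy
\begin{equation}\label{slack}
\Hc(B|_{U_{S'}})\le\sum_{\alpha\in S'}h_\alpha\quad\text{for all }S'\subseteq S .
\end{equation}
This is possible by \eqref{qcond}. Put $\varpi=\max\{1,\|B\|\}$. Choose $\theta_1>0$ with $4n\theta_1\le\theta$, $4n\theta_1<1$ and $\theta_1(1+8n\log\varpi)<\theta$. Choose an integer $m$ with $m\theta_1>|S|$.

A \emph{word} consists of $\ell$ periods and a \emph{window} of $\ell_1$ words. We take $\ell_1$ so large that part 1) of Lemma~\ref{lsparse} holds for length $\ell\ell_1$ and density $\beta/(m\ell)$. Write $N=N_1+N_2$, where $N_1$ is a whole number of windows and $3n\theta_1N\le N_2\le4n\theta_1N$.

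\textit{Step 2: Random questions.} During the first $N_1$ periods, link $\alpha$ answers yes exactly $\omega_\alpha$ times in each word. If $j$ periods and $i$ yes answers remain in the word, put $f=i/j$. The query set is empty for $f=0$ and is the whole space for $f=1$. Otherwise it is the union of the closed balls of radius $1/2$ around the points of a homogeneous Poisson process. The intensity is chosen so that any given point is covered with probability $f$. The processes for different $(\alpha,t,f)$ are independent. For a fixed array $(o_{\alpha,t})$, each word of answers is then uniform among the $\binom\ell{\omega_\alpha}$ possible words. So each answer is yes with probability $\omega_\alpha/\ell\le\xi'_\alpha$.

A ball of radius $\varrho_1<1/2$ meets the query set only if some Poisson point lies within $1/2+\varrho_1$ of its center. It meets the complement only if no point lies within $1/2-\varrho_1$. As $f$ takes finitely many values, we can fix $\varrho_1$ so that these probabilities are at most $(1+\beta)f$ and $(1+\beta)(1-f)$. Put $\varrho=\varrho_1/(1+\max_\alpha\|C_\alpha\|)$.

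Let $X$ be a maximal $\varrho$-separated subset of the Euclidean unit ball for the norm $|u|_*=\max_{0\le t\le N_1}\|B^tu\|$. Fix a string of answers whose words have the prescribed weights. Its \emph{list} $\Lc$ consists of those $u\in X$ for which, at every $(\alpha,t)$, the ball of radius $\varrho_1$ around $C_\alpha B^tu$ contains a point that gives the recorded answer. We claim that
\begin{equation}\label{moment}
\E|\Lc|^m\le(cN^{|S|})^m .
\end{equation}

\textit{Step 3: Probability of a candidate.} Fix $u_1,\dots,u_j\in X$ with $0\le j<m$, and let $u\in X$. Call period $t$ \emph{close} for $\alpha$ if $\|C_\alpha B^t(u-u_i)\|\le2$ for some $i$. Call a window close for $\alpha$ if at least $\beta\ell_1$ of its words contain a close period. Let $\tau_\alpha$ be the end time of the last such window, and let $\tau_\alpha=0$ if there is none.

In that window, one index $i_\alpha$ accounts for at least $\beta\ell_1/m$ close periods. A window has finitely many subsets, so Lemma~\ref{lsparse} gives
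\begin{equation}\label{near}
\dist\big(B^{\tau_\alpha}(u-u_{i_\alpha}),K_\alpha\big)\le c .
\end{equation}
The \emph{type} of $u$ is $(\tau_\alpha,i_\alpha)_{\alpha\in S}$, with $i_\alpha$ omitted when $\tau_\alpha=0$. There are at most $cN^{|S|}$ types.

The condition on a candidate at $(\alpha,t)$ depends only on the Poisson points within distance one of its output. In a period that is not close, it is therefore independent of the conditions on $u_1,\dots,u_j$. After time $\tau_\alpha$, at least $(1-\beta)(N_1-\tau_\alpha)/\ell$ words of link $\alpha$ contain no close period. The candidate $u$ passes each of them with probability at most $(1+\beta)^\ell/\binom{\ell}{\omega_\alpha}$. Consequently,
\begin{multline}\label{survive}
\Pr(u_1,\dots,u_j,u\in\Lc)\\
\le\Pr(u_1,\dots,u_j\in\Lc)\,e^{-\sum_\alpha(N_1-\tau_\alpha)h_\alpha}.
\end{multline}

\textit{Step 4: Number of candidates of one type.} Number the links $1,\dots,s$ so that $\tau_1\ge\dots\ge\tau_s$, and put $\tau_0=N_1$. Let $W_0=U_S$ and $W_l=K_1\cap\dots\cap K_l$. Then $W_{l-1}=U_{\{l,\dots,s\}}$ and $W_s=\{0\}$. The open $|\cdot|_*$-balls of radius $\varrho/2$ around the candidates of this type are disjoint. By \eqref{near}, they lie in one translate of
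\begin{equation*}
Z=\{v:\|v\|\le3,\ \dist(B^{\tau_l}v,K_l)\le c\text{ for all }l\}.
\end{equation*}

A superscript $+$ denotes the expanding part for $B$. The spectral projection onto it is a polynomial in $B$, so it preserves each $K_l$. The maps $B^{-t}$, $t\ge0$, are uniformly bounded on the expanding part. Since $\tau_l\le\tau_i$ for $i\le l$, every $v\in Z$ therefore satisfies
\begin{equation*}
\dist(B^{\tau_l}v^+,W_l^+)\le c\quad\text{for all }l .
\end{equation*}
Let $D_l$ be the absolute determinant of $B$ on $W_{l-1}^+/W_l^+$. Once $v^+$ is fixed modulo $W_{l-1}^+$, its class modulo $W_l^+$ ranges over a set of volume at most $cD_l^{-\tau_l}$. Fubini's theorem gives ${\rm vol}(Z)\le c\prod_lD_l^{-\tau_l}$.

A $|\cdot|_*$-ball of radius $\varrho/2$ around zero contains every $v$ for which $B^{N_1}v^+$ and $v-v^+$ are smaller than a fixed constant. Its volume is thus at least $c^{-1}\prod_lD_l^{-N_1}$. The number of candidates of the type is therefore at most
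\begin{align*}
c\prod_lD_l^{N_1-\tau_l}&=c\exp\sum_l(\tau_{l-1}-\tau_l)\,\Hc(B|_{W_{l-1}})\\
&\le c\exp\sum_l(N_1-\tau_l)h_l ,
\end{align*}
where the inequality uses \eqref{slack}. This cancels the exponential in \eqref{survive}. Summing \eqref{survive} over $u\in X$ thus gives a factor of at most $cN^{|S|}$, and \eqref{moment} follows by induction on $j$.

There are at most $2^{|S|N}$ strings of answers. By \eqref{moment}, the probability that some list has more than $e^{\theta_1N}$ elements is at most $2^{|S|N}(cN^{|S|})^me^{-m\theta_1N}$, which tends to zero. We condition the Poisson processes on the event that all lists are at most this large. For large $N$, this raises the probability of a yes by at most $\theta$. Since $N_2\le\theta N$, property 2) follows.

\textit{Step 5: Resolving the list.} Let $\Lc$ be the list of the answers actually received. For each $(\alpha,t)$ in the last $N_2$ periods, form the union of the closed balls of radius $\varpi^{N_2}$ around the points $C_\alpha B^tu'$, $u'\in\Lc$. Its connected components have diameter at most $2|\Lc|\varpi^{N_2}$. The query set will be a union of components.

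Suppose that $u',u''\in\Lc$ share a component on every link in some $n$ consecutive periods. Since the links of $S$ together observe $U_S$,
\begin{equation}\label{pair}
\|B^N(u'-u'')\|\le c|\Lc|\varpi^{2N_2}.
\end{equation}
Any other pair lies in different components at least $\lfloor N_2/n\rfloor$ times. If each component is included by a fair coin, such a pair gives identical answers with probability at most $2\cdot8^{-\theta_1N}$. There are at most $e^{2\theta_1N}$ pairs, and $e^2<8$. So some choice of components separates all such pairs, and we use that choice. We output $\hat u=B^Nu'$ for any $u'\in\Lc$ whose outputs give the last $N_2$ periods of answers. If there is none, we output zero. In both cases $\|\hat u\|\le\|B^N\|$.

Let $u$ be as in property 1), and take $\tilde u\in X$ with $|u-\tilde u|_*\le\varrho$. In the first $N_1$ periods, $o_{\alpha,t}$ is within $\varrho_1$ of $C_\alpha B^t\tilde u$, so $\tilde u\in\Lc$. Afterwards it is within $\varpi^{N_2}$, so $\tilde u$ gives the recorded answers. Hence $u'$ exists, and \eqref{pair} holds for $u'$ and $\tilde u$. It follows that
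\begin{equation*}
\|B^Nu-\hat u\|\le ce^{\theta_1N}\varpi^{8n\theta_1N}\le e^{\theta N}
\end{equation*}
for large $N$. \qed

\subsection{Proof of Lemma \ref{lzoom}}\label{azoom}
Put $m_b=\max\{\|e_b\|,L_b\}$. Since $q\ge2$, we have $V_b\ge m_b^2$. If $m_{b+1}\le c\nu_b$, then $V_{b+1}\le c\nu_b^q$, because $L_{b+1}\ge1$.

At a regular step, $m_{b+1}\le\max\{2G_bm_b,c\nu_b\}$ and $L_{b+1}\ge2G_bL_b$. If the first term of the maximum is the larger, then $V_{b+1}\le4G_b^2V_b$.

At an alarm, either $\|e_b\|\ge2L_b$ or $L_b\le c_0\nu_b$. In both cases $m_{b+1}\le\max\{\Lambda m_b/2,c\nu_b\}$. If the first term is the larger, then $V_{b+1}\le\Lambda^22^{-q}V_b\le V_b/4$. \qed

\subsection{Proof of Theorem \ref{t1}}\label{at1}
\textit{Necessity.} Suppose that \eqref{main} fails for $S$. Then $r_S>0$. Let $W\subseteq U_S$ be the invariant subspace of the eigenvalues with $\sqrt{r_S}|\mu|>1$, which is nonzero. The failure of \eqref{main} means
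\begin{equation*}
\log D+\tfrac d2\log r_S\ge\sum_{\alpha\in S}h(\xi_\alpha).
\end{equation*}
On $O_t$, constraint \eqref{protect} gives $H_t\le t\sum_{\alpha\in S}h(\xi_\alpha)$. With $Z_t=r_S^{-t}\mathbf{1}_{O_t}$, Lemma~\ref{llow} yields
\begin{equation}\label{maxZ}
\E\|e_{kp}^-\|^2\ge c\,\E\max_{1\le t<k}Z_t .
\end{equation}
By stationarity, we may extend the chain to negative times and count the periods backwards from zero. Then $Z_t\to0$ almost surely, while $\E Z_t\ge c$ for all $t$. By dominated convergence, $\sup_tZ_t$ cannot be integrable. So the right side of \eqref{maxZ} tends to infinity. The last sentence of Lemma~\ref{llow} gives statement 2) in the same way.

\textit{Stability.} We analyze the scheduler of Section~\ref{design}. Constants may now depend on $N$. Let $e_b$ be the error of $\hat z_b$. Let $\nu_b$ be one plus the largest norm of a noise term of \eqref{reduced} in frames $b-1$ and $b$. All moments of $\nu_b$ are bounded in $b$.

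Let $S=S_b$, and let $u$ be the orthogonal projection of $e_b$ onto $U_S$. The error of $\bar z$ is $u$, the innovations are $C_\alpha F^tu$, and the error of $F^N\bar z$ is $F^Nu$, each up to a term of norm at most $\Delta=c\nu_b$. We check the hypotheses of Lemma~\ref{lzoom} with $G_b=G_S$.

A reset is regular, since then $u=0$. If the test receives a yes, then $g\|u\|+\Delta>3gL_b$, and the step is an alarm. Suppose that the test receives no yes, so that $\|C_\alpha F^tu\|\le3gL_b+\Delta$ for $\alpha\in S$ and $t<n$. If $\Delta\le L_b\min\{g,c_1\varrho\}$, then \eqref{obs} shows that Lemma~\ref{lquery} applies to $F^nu/(c_1L_b)$. Hence, for large $N$,
\begin{equation*}
\|e_{b+1}\|\le c_1L_ba_S^{N}e^{\theta N}+\Delta\le G_SL_b+\Delta .
\end{equation*}
If $\Delta$ is larger, then $L_b\le c\nu_b$, and so $\|u\|\le c\nu_b$. Since $\hat u$ is bounded, $\|e_{b+1}\|\le c\nu_b$. In both cases the step is regular.

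Thus \eqref{drift} holds with $\varphi_b\le\Gamma_b:=4G_{S_b}^2$, because alarms occur only when $G_{S_b}>1$. Condition on the start of frame $0$ and on the channel states before frame $b-1$. By Lemma~\ref{lsparse} and \eqref{param}, the conditional mean of $\Gamma_b$ is at most $\sum_S4G_S^2\bar r_S^N\le1/2$ for large $N$. Therefore
\begin{equation}\label{half}
\E[\Gamma_{b+1}\cdots\Gamma_{b+j}]\le2^{-j},
\end{equation}
also conditionally on the start of frame $0$. The noise is independent of the channels. Iterating \eqref{drift} now gives $\sup_b\E V_b<\infty$, which proves stability.

\textit{Protection.} Fix $\mathbf{s}$ and a busy slot of link $\alpha$. Its position in its frame is uniform. So it falls in the first $n$ or the last $\theta N$ periods with probability at most $2\theta$. For any other position, condition also on the plant trajectory and the earlier frames. The array $(o_{\alpha,t})$ is then fixed, and the strategy uses fresh randomness. A yes therefore has probability at most $\xi'_\alpha+\theta$. Now \eqref{param} gives \eqref{protect}.

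Link $\alpha$ collides in frame $b$ only if $\alpha\in S_b$, in which case it was busy more than $(1-\delta)N$ times in frame $b-1$. It collides at most $n+(\xi'_\alpha+\theta)N\le\xi_\alpha(1-\delta)N$ times in frame $b$. Of the frames that meet a given time interval, at most two have a predecessor that is not contained in it. This proves the sample-path bound with $c=2Np$.

Finally, a frame contains questions with probability at most $\sum_S\bar r_S^N$, summed over the sets with $U_S\ne\{0\}$. Hence $\gamma\le M(\delta+1/N+\sum_S\bar r_S^N)$, which can be made arbitrarily small. \qed

\subsection{Proof of Theorem \ref{t2}}\label{at2}
Every scheduler satisfies \eqref{protect} with $\xi_i=1$. So \eqref{avg} is necessary by Theorem~\ref{t1}. Assume from now on that it holds.

\textit{Lower bound.} We always have $J(\chi)\ge{\rm tr}(Q)$, which suffices if $\kappa=0$. Otherwise let $S$ attain $\kappa$. Let $W\subseteq U_S$ belong to the eigenvalues of largest modulus, so that $D^{1/d}=\rho(F|_{U_S})$.

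Consider a scheduler with $\gamma_{\rm c}\le\chi$. For every $t$ there is $k>t$ such that periods $k-t,\dots,k-1$ contain at most $2pt\chi$ collisions on average. Write $\Pr(O_t)\ge c_2r_S^t$, and take the largest $t$ with $2pt^2\chi\le c_2r_S^t$. Then $r_S^t=\chi^{1+o(1)}$. Given $O_t$, each of the $|S|t$ decisions on $S$ equals one with probability at most $1/t$. By concavity,
\begin{equation*}
\E[H_t\,|\,O_t]\le|S|\,t\,h(1/t)=O(\log t).
\end{equation*}
Lemma~\ref{llow} and Jensen's inequality give
\begin{equation*}
\E\|e_{kp}^-\|^2\ge c\,r_S^t\,\rho(F|_{U_S})^{2t}\,t^{-O(1)}=\chi^{-\kappa+o(1)}.
\end{equation*}

\textit{Upper bound.} Fix $\kappa'>\kappa$. Use the design of Section~\ref{design} with $\xi_i=1/2$. For $r_S>0$ we have $\rho(F|_{U_S})\le r_S^{-(1+\kappa)/2}$. So we can choose every $a_S$ with $\rho(F|_{U_S})<a_S^{1+\kappa'}$. For large $N$,
\begin{equation}\label{wait}
4\|F^N|_{U_S}\|^2\le(4G_S^2)^{1+\kappa'}.
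\end{equation}

Let $T=\max\{1,M/\chi\}$. For a frame $b$ that is not a reset, let $\Pi_b$ be the product of the $\Gamma_j$ over the frames $j\le b$ since the last reset, or since frame $1$ if there was none. If $\Pi_b>T$, the frame is run as before. Otherwise it is a \emph{waiting} frame. It asks nothing, and it sets $\hat z_{b+1}=F^N\bar z$ and $L_{b+1}=2\|F^N|_{U_{S_b}}\|L_b$. This is a regular step with $G_b=\|F^N|_{U_{S_b}}\|$.

By \eqref{half}, the mean of $\Pi_b$ over the non-reset event is at most $\sum_{j\ge1}2^{-j}=1$. So a frame contains questions with probability at most $1/T$, and $\gamma_{\rm c}\le M/T\le\chi$.

Between two resets, the waiting frames come first, and their $\Gamma_j$ have product at most $T$. By \eqref{wait}, any product of consecutive factors $\varphi_j$ is at most $T^{\kappa'}$ times the product of the corresponding $\Gamma_j$. Hence \eqref{drift} and \eqref{half} give $J(\chi)\le cT^{\kappa'}$, with $c$ independent of $\chi$. Let $\kappa'$ decrease to $\kappa$. \qed

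\subsection{Proof of Theorem \ref{t3}}\label{at3}
\textit{Necessity.} Suppose that \eqref{mem} fails for $S$ and $W$. Let $k_t$ be the number of idle slots in the last $t$ periods. There are no collisions, so $H_t\le k_t\log2$. Lemma~\ref{llow} gives \eqref{maxZ} with
\begin{equation*}
Z_t=(D^t2^{-k_t})^{2/d}\,\mathbf{1}_{O_t}.
\end{equation*}
The mean of $Z_t$ is the $t$th power of the left side of \eqref{mem}, and hence at least one. Also $Z_t\to0$ almost surely. The error diverges as in Appendix~\ref{at1}.

\textit{The scheduler.} A frame now consists of $K$ \emph{blocks} of $N$ periods. At the start of each frame, $S$ is the set of all $p$ links. In a block, the links of $S$ transmit in every idle slot. The idle slots of the other links are \emph{bit slots}, in which a packet means one and silence means zero. At the end of the block, every link that was idle at least $\delta N$ times in it is removed from $S$.

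Define $\hat z_b$, $e_b$, $L_b$ and $\nu_b$ as before, for the new frames. From its measurements in the previous frame, the sensor computes $u_0$ with $\|u_0-e_b\|\le c\nu_b$. The first bit slot of the frame, if there is one, reports whether $\|u_0\|>3L_b$. If it does, the estimator sets $\hat z_{b+1}=F^{KN}\hat z_b$ and $L_{b+1}=\Lambda L_b$, where $\Lambda=4\|F^{KN}\|$. This is an alarm in the sense of Lemma~\ref{lzoom}.

Suppose instead that $\|u_0\|\le R_0:=3L_b$. At the start of block $j$, the sensor holds $u_j\in U_S$ with $\|u_j\|\le R_j$, and both ends know $R_j$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F^N|_{U_S}$. Then $F^Nu_j$ lies in a known box in $U_S$ with half-sides $\sigma_lR_j$. Each remaining bit slot of the block halves the longest side. The estimator adds the center of the final box to its prediction. It then corrects the component orthogonal to the new $U_S$ by least squares, using the payloads by which links have been removed in this frame. The sensor takes as $u_{j+1}$ the orthogonal projection of $F^Nu_j$ minus that center onto the new $U_S$. By Lemma~\ref{lsparse} and induction, the actual error at the start of block $j$ is within $c\nu_b$ of $u_j$.

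Every side that has been halved ends at least half as long as the final longest side. Suppose that the block has $k$ bit slots, of which at most one is used for the report. Multiplying the lengths of the halved sides shows that we may take $R_{j+1}=g_jR_j$, where
\begin{equation*}
g_j=4\sqrt n\,\max_d\big(\sigma_1\cdots\sigma_d\,2^{-k}\big)^{1/d},
\end{equation*}
and $g_j=0$ if $U_S=\{0\}$. If the frame has no bit slot at all, every center is zero. Then $\|u_{j+1}\|\le g_j\|u_j\|$, whatever the size of $u_0$. So every frame without an alarm is regular, with $G_b=3\prod_jg_j$ and $L_{b+1}=\max\{1,2G_bL_b\}$. The same formula defines $G_b$ in an alarm frame, and $G_b$ depends only on the channel in frame $b$.

\textit{Stability.} Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $F|_{U_S}$ in order of decreasing modulus. Gelfand's formula for exterior powers gives $\sigma_1\cdots\sigma_d=|\mu_1\cdots\mu_d|^Ne^{o(N)}$. The quantity $(|\mu_1\cdots\mu_d|^N2^{-k})^{1/d}$ is monotone in $d$ from the end of one group of equal moduli to the end of the next, and it is nondecreasing on the first group. Its maximum is thus attained at the end of a group, where $|\mu_1\cdots\mu_d|=|\det F|_W|$ for a real invariant $W\subseteq U_S$.

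The number $k$ is binomial with parameters $(p-|S|)N$ and $\lambda$, so
\begin{equation*}
\E\,4^{-k/d}=\big(1-\lambda+\lambda4^{-1/d}\big)^{(p-|S|)N}.
\end{equation*}
It is independent of the event that no link is removed. By Lemma~\ref{lsparse}, that event has probability at most $\bar r^N$, with $\bar r$ as close to $(1-\lambda)^{|S|}$ as we wish. By \eqref{mem}, we can therefore fix $\delta$ and $N$ such that, for every $S$,
\begin{equation*}
\E\big[g_j^2\,\mathbf{1}\{\text{no link is removed}\}\,\big|\,S\big]\le1/4 .
\end{equation*}
Always $g_j^2\le c$, and at most $p$ blocks of a frame remove a link. Hence
\begin{equation*}
\E G_b^2\le9\sum_{l\le p}\binom Kl c^l\,4^{-(K-l)},
\end{equation*}
which is at most $1/16$ for large $K$. Now \eqref{drift} holds with $\varphi_b\le4G_b^2+1/4$. These bounds are i.i.d.\ over the frames, are independent of the noise, and have mean at most $1/2$. Iteration gives $\sup_b\E V_b<\infty$. \qed

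\end{document}
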